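# The cost of simplifying quantifier-free definitions in finite algebraic structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a quantifier-free definition of a relation in a finite algebra can be simplified. Fix a finite vocabulary and the arity $k$ of the relation, and let $n$ be the size of the algebra. For $1\le c\le n^k$ we give an algorithm that runs in time $n^{O(c)}$ and finds a definition whose number of equations is within a factor $n^k/c$ of the minimum. We prove, with no complexity-theoretic hypothesis, that every deterministic algorithm achieving this factor needs time $n^{\Omega(c)}$. This holds for all $c$ between a constant and $n^k$, already for one commutative binary operation. Thus polynomial time achieves the factor $\varepsilon n^k$ for every $\varepsilon>0$, and no factor $o(n^k)$. The algorithm gives the same guarantee for the length of the definition. For length, the factor $n^{k-\varepsilon}$ is PSPACE-hard, and a factor $o(n^k)$ in polynomial time would refute the Exponential Time Hypothesis.

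## 1 Introduction

The definability problem for a logic asks whether a given relation on a finite structure is the extension of a formula. When it is, one usually wants the formula as well, and preferably a small one. For quantifier-free formulas the decision problem is well understood. Campercholi and Vaggione [6] characterized the definable relations as those preserved by isomorphisms between substructures. Areces, Campercholi, Penazzi and Ventura [2] proved that the problem is coNP-complete for relational structures. They also constructed relations, of growing arity, all of whose definitions have exponentially many literals.

Campercholi, Tellechea and Ventura [5] proved coNP-completeness for algebras and gave two decision procedures. One of them, the Splitting Algorithm, returns a defining formula. They report that this formula was very large in their tests, and ask how it can be simplified. We determine how far simplification can go, in the worst case, for targets of fixed arity. In this setting definability itself is decidable in polynomial time.

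An example shows that there is room for improvement. Let $p\ge2$, and let $\mathbf E$ have the $6p+1$ elements
$$a_0,\dots,a_p,\quad b_1,\dots,b_{2p},\quad \tilde a_0,\dots,\tilde a_{p-1},\quad \tilde b_1,\dots,\tilde b_{2p-1},\quad 0 .$$
Its operations are given by $a_i\cdot a_i=a_{i+1}$, $f(a_0)=b_1$ and $f(b_i)=b_{i+1}$, and likewise on the elements with a tilde. All remaining values are $0$. The relation $\{a_0\}$ is defined by $f^{2p}(x)\neq f^{2p+1}(x)$, a formula of length $O(p)$. It is also defined by saying that squaring $x$ repeatedly $p$ times and $p+1$ times gives different results.

The Splitting Algorithm explores terms by increasing depth, so it isolates $a_0$ with terms of depth at most $p+1$. Now, an equation that distinguishes $a_0$ from $\tilde a_0$ must have a side with value $a_p$ or $b_{2p}$ at $a_0$. The value $b_{2p}$ requires depth $2p$, and the value $a_p$ requires $2^p$ occurrences of $x$. Hence the output is exponentially longer than necessary.

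We measure a formula in two ways: by its number of equations, which corresponds to the measure in [2], and by its length. Fix a finite vocabulary and the arity $k$, and let $n$ be the size of the algebra. We show that a variant of the splitting strategy approximates either measure within $n^k/c$ in time $n^{O(c)}$, for every $1\le c\le n^k$ (Theorem 3).

Our main result is that, for the number of equations, this trade-off is optimal up to the constant in the exponent (Theorem 1). For every $c$ between a constant and $n^k$, a deterministic algorithm needs time $n^{\Omega(c)}$ merely to estimate the optimum within $n^k/c$. The bound is unconditional and holds for one commutative binary operation. The output of the Splitting Algorithm, written as a decision tree, has $O(n^k)$ equations. So no deterministic polynomial-time simplification improves its worst-case ratio in this measure by more than a constant factor.

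For length, we prove that the factor $n^{k-\varepsilon}$ is achievable in polynomial time if and only if $\mathrm P=\mathrm{PSPACE}$. We also exclude a polynomial-time factor $o(n^k)$ under the Exponential Time Hypothesis (Theorem 2).

Several of our ingredients are known. Encoding computations in terms that are evaluated at many tuples at once goes back to Kozen [12]; see also Bergman, Juedes and Slutzki [4]. Unconditional polynomial lower bounds through alternation appear in Adachi, Iwata and Kasai [1]. Swernofsky and Wehar [15] proved such a bound, $n^{\Omega(c)}$, for intersecting $c$ tree automata. These results concern exact problems. The new step here is a gap construction, in which either $\Omega(n^k)$ tuples all accept a common term or no $s$ of them do.

The closest approximation results we know concern reset words of automata. Gerbush and Heeringa [9] obtain a ratio $O(n/c)$ by treating $c$ states at a time, an idea we borrow. Gawrychowski and Straszak [8] prove that the ratio $n^{1-\varepsilon}$ is NP-hard for that problem.

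Section 2 fixes notation. Section 3 contains the gap construction, and Sections 4 and 5 derive the two lower bounds from it. Section 6 presents the algorithm, and Section 7 lists some open questions.

## 2 Preliminaries

Throughout, the arity $k\ge1$ and a finite algebraic vocabulary are fixed, and constants in $O(\cdot)$ may depend on them. An algebra $\mathbf A$ is given by its tables, and $n=|A|\ge2$. A *groupoid* is an algebra with a single binary operation.

Formulas are built from $\top$, $\bot$ and equations in $x_0,\dots,x_{k-1}$ by means of $\neg,\wedge,\vee$. We write $[\varphi]\subseteq A^k$ for the extension of $\varphi$. A relation is *qf-definable* if it has this form.

Let $\operatorname{at}(\varphi)$ be the number of occurrences of equations in $\varphi$. Let $\operatorname{len}(\varphi)$ be its number of symbols, ignoring punctuation. For $\mu\in\{\operatorname{at},\operatorname{len}\}$, put $\mu(\mathbf A,R)=\min\{\mu(\varphi):[\varphi]=R\}$. We consider the following problem.

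$\mathrm{MinQfDef}_\mu$

*Input*: A finite algebra $\mathbf A$ and a qf-definable relation $R$ with $\emptyset\ne R\subsetneq A^k$.

*Output*: A formula $\varphi$ with $[\varphi]=R$ and $\mu(\varphi)$ as small as possible.

Terms can be exponentially long, so a formula may be output as a directed acyclic graph. Its cost is always that of the unfolded formula.

Our lower bounds apply to an easier task. An algorithm *estimates $\mu$ within $\rho$* on an input if it outputs a number $E$, in binary, with $\mu(\mathbf A,R)\le E\le\rho\,\mu(\mathbf A,R)$. Algorithms are deterministic multitape Turing machines. Any polynomially equivalent model changes only the constants in our exponents.

We use the following standard results.

- A language decidable in time $2^{O(\ell)}$ on inputs of length $\ell$ is accepted by an alternating Turing machine that uses $O(\ell)$ cells [7].
- Evaluating prenex quantified Boolean formulas with a 3-CNF matrix is PSPACE-complete [14].
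- Nondeterministic polynomial space equals PSPACE [13].

The Exponential Time Hypothesis [10] says that, for some $\varepsilon>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\varepsilon v})$.

We need a normal form for alternating machines. A *machine* $M$ has a set $Q$ of states with initial state $q_0$, an alphabet $\Sigma$ with blank $\square$, and one tape, infinite to the right. It has no input. Its instructions have the following forms, and each applies only in state $q$.

- $\mathrm{accept}(q)$ has no successor configuration.
- $\mathrm{write}(q,\sigma,\sigma',q')$ applies if $\sigma$ is scanned. It writes $\sigma'$ and enters $q'$.
- $\mathrm{right}(q,q')$ and $\mathrm{left}(q,q')$ move the head and enter $q'$. The latter does not apply on the first cell.
- $\mathrm{fork}(q,q',q'')$ has two successors, in states $q'$ and $q''$, with the same tape and head position.

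The *accepting* configurations are defined inductively: a configuration is accepting if some applicable instruction has only accepting successors. The *initial* configuration has state $q_0$, a blank tape, and the head on the first cell. We say that $M$ *accepts* if this configuration is accepting. It *stays within $s$ cells* if no reachable configuration has its head beyond cell $s$.

The size $|M|$ is the total number of states, symbols and instructions. One-tape alternating machines started on a blank tape are easily put in this form, and deterministic ones need no forks.

We also run $M$ on finite tapes. There we declare that a $\mathrm{right}$ instruction on the last cell applies and has no successors. So running out of tape counts as accepting.

**Lemma 1.** *Let $M$ be a machine.*

1. *If $M$ accepts, then the initial configuration is accepting on every finite nonempty tape.*
2. *If $M$ stays within $s$ cells and does not accept, then the initial configuration on $s$ cells is not accepting.*
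3. *If $M$ stays within $\ell$ cells and $g\ge1$, there is a machine of size $O(g|\Sigma|^g|M|)$ that stays within $\lceil\ell/g\rceil$ cells and accepts iff $M$ does. It can be constructed in time polynomial in this size bound, and it has forks only if $M$ has.*

*Proof.* For (1), cut each branch of an accepting computation tree at its first move off the finite tape. For (2), no such move is reachable, so an accepting tree on $s$ cells would be an accepting tree for $M$. For (3), use blocks of $g$ symbols as letters, and keep the position of the head inside its block in the state. ∎

## 3 Encoding computations in a commutative groupoid

Fix integers $m,s\ge2$ and a machine $M$ with $|M|\le\sqrt m$. We construct a groupoid with $O(m)$ elements and a relation on it. One equation defines the relation if $M$ accepts. If $M$ stays within $s$ cells and does not accept, at least $m^k/(2s)$ equations are needed. We first build a many-sorted partial algebra, and then pass to a groupoid.

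### 3.1 Breakdown of the construction

Let $D_0,\dots,D_{k-1}$ be disjoint copies of $\{1,\dots,m\}$, and order
$$X=D_0\times\dots\times D_{k-1}$$
lexicographically. Let $H=\{\mathsf{lt},\mathsf{eq},\mathsf{gt}\}$, and let $\operatorname{cmp}(\bar a,\bar b)\in H$ record whether $\bar a<\bar b$, $\bar a=\bar b$ or $\bar a>\bar b$.

A term is evaluated at all tuples of $X$ at once. We regard these tuples as tape cells, each of which holds a symbol and checks the steps that concern it. The difficulty is that a term may be undefined at most tuples, and those cells check nothing. Our remedy is to let the head visit a cell $\bar b$ of a tape $Y$ only when the smaller tape $Y\setminus\{\bar b\}$ has already been certified. This will force a minimal false certificate to use only cells that do check it.

The *sorts* are pairwise disjoint copies of the following sets:

- $D_0,\dots,D_{k-1}$;
- $E_i=H$ and $N_i=H$ for $i<k$, except that $N_0$ and $E_0$ are the same sort; we put $N=N_{k-1}$;
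- $W=\{\mathsf{in},\mathsf{out}\}$ and $P=H\cup\{\mathsf{out}\}$;
- $T_q=(\Sigma\times H)\cup\{\mathsf{out}\}$ for $q\in Q\cup\{\mathsf{any}\}$;
- if $s\le m$, also $C_j=\{0,1,2\}$ for $1\le j\le s+1$.

The *rules* are unary or binary partial operations between sorts, undefined wherever no value is specified. In (R4)–(R6), the value is $\mathsf{out}$ if all arguments are $\mathsf{out}$, and it is undefined if exactly one of two arguments is $\mathsf{out}$. Put
$$\mathrm{Adj}=\{(\mathsf{lt},\mathsf{lt}),(\mathsf{eq},\mathsf{lt}),(\mathsf{gt},\mathsf{eq}),(\mathsf{gt},\mathsf{gt})\}.$$

**(R1)** For $i<k$ and $1\le j\le m$, a rule $D_i\to E_i$ compares its argument with $j$. For $1\le i<k$, a rule $N_{i-1}\times E_i\to N_i$ sends $(\alpha,\beta)$ to $\alpha$ if $\alpha\ne\mathsf{eq}$, and to $\beta$ otherwise.

**(R2)** A rule $N\to W$ sends $\mathsf{eq}$ to $\mathsf{in}$ and the other two values to $\mathsf{out}$.

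**(R3)** A rule $W\times N\to P$ sends $(y,\alpha)$ to $\alpha$ if $y=\mathsf{in}$ or $\alpha=\mathsf{eq}$, and to $\mathsf{out}$ otherwise.

**(R4)** A rule $P\to T_{\mathsf{any}}$ sends $\alpha$ to $(\square,\alpha)$. For each $\sigma\in\Sigma$, a rule $T_{\mathsf{any}}\times P\to T_{\mathsf{any}}$ sends $((\omega,\beta),\alpha)$ to $(\sigma,\alpha)$ if $\alpha=\mathsf{eq}$, and to $(\omega,\alpha)$ otherwise.

**(R5)** Each instruction of $M$ contributes rules that execute it backwards.

- For $\mathrm{accept}(q)$, the identity $T_{\mathsf{any}}\to T_q$.
- For $\mathrm{write}(q,\sigma,\sigma',q')$, the rule $T_{q'}\to T_q$ that sends $(\sigma',\mathsf{eq})$ to $(\sigma,\mathsf{eq})$ and fixes each $(\omega,\alpha)$ with $\alpha\ne\mathsf{eq}$.
- For $\mathrm{fork}(q,q',q'')$, the rule $T_{q'}\times T_{q''}\to T_q$ that sends $(y,y)$ to $y$.
- For $\mathrm{right}(q,q')$, the rule $T_{q'}\times P\to T_q$ that sends $((\omega,\beta),\alpha)$ to $(\omega,\alpha)$ when $(\alpha,\beta)\in\mathrm{Adj}$. In addition, the *overflow rule* $T_{\mathsf{any}}\to T_q$, which fixes each $(\omega,\alpha)$ with $\alpha\neq\mathsf{gt}$.
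- For $\mathrm{left}(q,q')$, the rule $T_{q'}\times P\to T_q$ that sends $((\omega,\beta),\alpha)$ to $(\omega,\alpha)$ when $(\beta,\alpha)\in\mathrm{Adj}$.

**(R6)** A rule $T_{q_0}\to W$ sends $(\square,\mathsf{eq})$ and $(\square,\mathsf{gt})$ to $\mathsf{in}$.

**(R7)** If $s\le m$, rules $W\to C_1$ and $C_j\times W\to C_{j+1}$ count the occurrences of $\mathsf{out}$, capped at $2$. A rule $C_{s+1}\to W$ sends $0$ and $1$ to $\mathsf{in}$, and $2$ to $\mathsf{out}$.

The rules (R7) compose to the near-unanimity operation familiar from Baker and Pixley [3]. They serve only to keep terms short.

*Sorted terms* are built from the rules and the variables, with $x_i$ of sort $D_i$. Each gives a partial function on $X$, and is defined at a tuple only if all its subterms are.

The terms of sort $N$ are exactly the *names* $\nu_{\bar b}$, for $\bar b\in X$, where $\nu_{\bar b}(\bar a)=\operatorname{cmp}(\bar a,\bar b)$. Every term of sort $W$ contains a name. Hence it contains each variable $x_i$, as the argument of a rule $D_i\to E_i$.

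We view a nonempty $Y\subseteq X$ as a tape with $|Y|$ cells. The *pointer to $\bar b\in Y$* is the function $\bar a\mapsto\operatorname{cmp}(\bar a,\bar b)$ on $Y$. The *code* of a configuration with state $q$, contents $w:Y\to\Sigma$ and head on $\bar b$ is the function
$$\bar a\mapsto(w(\bar a),\operatorname{cmp}(\bar a,\bar b))\in T_q$$
on $Y$. We allow $q=\mathsf{any}$ here. For $\bar b,\bar b'\in Y$ we have
$$\bar b'\text{ is the successor of }\bar b\text{ in }Y\iff(\operatorname{cmp}(\bar a,\bar b),\operatorname{cmp}(\bar a,\bar b'))\in\mathrm{Adj}\ \text{ for all }\bar a\in Y.\tag{1}$$
Indeed, taking $\bar a=\bar b$ forces $\bar b<\bar b'$, and a cell strictly between them would give the pair $(\mathsf{gt},\mathsf{lt})$. The other direction is immediate.

### 3.2 Soundness and completeness

A *certificate* for $Y\subseteq X$ is a term of sort $W$ with value $\mathsf{in}$ on $Y$ and $\mathsf{out}$ on $X\setminus Y$. By (R2), every singleton has a certificate.

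**Lemma 2.** *If $M$ accepts, then $X$ has a certificate. If moreover $M$ has no forks, $s\le m^{1/3}$, and $m$ is large enough in terms of $k$, then $X$ has a certificate of length at most $2^m/m$.*

*Proof.* We show by induction on $|Y|$ that every nonempty $Y\subseteq X$ has a certificate. Let $|Y|\ge2$. Extend pointers and codes on $Y$ by the value $\mathsf{out}$ on $X\setminus Y$.

For $\bar b\in Y$, apply (R3) to a certificate for $Y\setminus\{\bar b\}$ and to $\nu_{\bar b}$. The resulting term computes the pointer to $\bar b$. By (R4) we then obtain the code of any configuration on $Y$ with state $\mathsf{any}$: start with the blank tape and write the cells one by one, treating the head cell last. This uses $|Y|+1$ pointers.

By (1), the rules (R5) produce the code of a configuration from the codes of its successors under an applicable instruction, together with at most one pointer. If there are no successors, they use a code of sort $T_{\mathsf{any}}$ instead. So every accepting configuration on $Y$ has its code computed by a term. By Lemma 1(1) this includes the initial configuration, and (R6) gives a certificate for $Y$.

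Now make the additional assumptions. Let $L_j$ be the least number such that every nonempty $Y$ with $|Y|\le j$ has a certificate of length at most $L_j$. Then $L_1=O(1)$.

Let $2\le j\le s$. An accepting run on at most $j$ cells can be chosen without repeated configurations, so it has at most $|Q|\,s\,|\Sigma|^s=m^{O(s)}$ steps. There are no forks, so the certificate above consists of $m^{O(s)}$ pointers and $m^{O(s)}$ further symbols. Hence $L_j\le m^{O(s)}L_{j-1}$, and $L_s\le m^{O(s^2)}$.

If $|Y|>s$, partition $Y$ into $s+1$ parts $Z_0,\dots,Z_s$, each with at least $|Y|/(2s+2)$ elements. A tuple in $Y$ is missing from exactly one of the sets $Y\setminus Z_i$. A tuple outside $Y$ is missing from all of them. Thus (R7) combines certificates for these sets into a certificate for $Y$.

Starting from $X$, this recursion reaches sets of size at most $s$ within $O(s\log m)$ levels. Each level multiplies the length by $O(s)$. The total length is therefore $m^{O(s^2)}=2^{O(m^{2/3}\log m)}$, which is at most $2^m/m$ for large $m$. ∎

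**Lemma 3.** *If $M$ stays within $s$ cells and does not accept, then no term of sort $W$ has the value $\mathsf{in}$ at $s$ distinct tuples of $X$.*

*Proof.* Fix $S\subseteq X$ with $|S|=s$. Call a term *full* if it is defined and different from $\mathsf{out}$ at every tuple of $S$. We prove the following by simultaneous induction on terms.

- (a) No term of sort $W$ is full.
- (b) A full term of sort $P$ agrees on $S$ with the pointer to some $\bar b\in S$.
- (c) A full term of sort $T_q$ agrees on $S$ with the code of a configuration on the tape $S$. If $q\ne\mathsf{any}$, this configuration is accepting.

In (R4)–(R6), the arguments of a full term are themselves full.

For (a), consider the last rule of a supposedly full term.

- It is not (R2), which gives $\mathsf{in}$ at only one tuple, while $s\ge2$.
- If it is (R6), then by (c) its argument is the code of an accepting configuration on $S$. The rule is defined on all of $S$, so this configuration has a blank tape and no cell to the left of the head. It is thus the initial configuration on $s$ cells, contrary to Lemma 1(2).
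- If it is (R7), the term combines $s+1$ terms of sort $W$, all defined on $S$. By induction each is $\mathsf{out}$ somewhere in $S$. Two of them are $\mathsf{out}$ at the same tuple, and the whole term is $\mathsf{out}$ there.

For (b), the term arises by (R3) from a term $t$ of sort $W$ and a name $\nu_{\bar b}$. The term $t$ is defined on $S$, so by (a) we have $t(\bar a)=\mathsf{out}$ for some $\bar a\in S$. The result of (R3) is not $\mathsf{out}$ at $\bar a$, which forces $\bar a=\bar b$. Hence $\bar b\in S$, and the term agrees on $S$ with the pointer to $\bar b$.

For (c), the rules (R4) give the code of a configuration whose head is on the cell of $S$ supplied by (b). For (R5), the arguments of sort $T_{q'}$ or $T_{q''}$ are codes of accepting configurations on $S$, and those of sort $T_{\mathsf{any}}$ are codes of configurations on $S$. We check that the corresponding instruction makes the resulting configuration accepting.

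- For $\mathrm{accept}$ there is nothing to check.
- For $\mathrm{write}$, the head cell belongs to $S$ and the rule is defined there. So the argument has $\sigma'$ under the head, the result has $\sigma$, and the other cells are unchanged.
- For $\mathrm{fork}$, both arguments and the result have the same contents and head position.
- For $\mathrm{right}$ and $\mathrm{left}$, the contents are unchanged. Both head positions belong to $S$, by (b) and (c). By (1), they are adjacent in $S$ in the required order.
- For the overflow rule, no tuple of $S$ lies to the right of the head, so the move runs out of tape. ∎

### 3.3 Passing to one commutative operation

List the rules as $r_1,\dots,r_u$. Let $G$ be the disjoint union of the sorts and the following new elements:
$$z_0,\dots,z_u,\qquad l_1,\dots,l_u,\qquad e_0,\dots,e_m,\qquad \star,$$
together with a pair $\langle i,p\rangle$ for each binary rule $r_i$ and each $p$ in its first argument sort. Since $|M|\le\sqrt m$, and (R7) is present only when $s\le m$, we have $u=O(m)$ and $|G|=O(m)$.

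Add a new element $0$, distinct from all elements of the sorts. Define a commutative product on $G\cup\{0\}$ as follows, where $d\in D_0$, $1\le i\le u$ and $1\le j\le m$:
$$\begin{aligned}
&d\cdot d=z_0, && z_{i-1}\cdot d=z_i, && z_i\cdot z_i=l_i,\\
&z_0\cdot z_0=e_0, && e_{j-1}\cdot e_{j-1}=e_j, && \mathsf{in}\cdot e_m=\star,\\
&l_i\cdot p=r_i(p) && && (r_i\text{ unary}),\\
&l_i\cdot p=\langle i,p\rangle, && \langle i,p\rangle\cdot p'=r_i(p,p') && (r_i\text{ binary}).
\end{aligned}$$
Here $p$ and $p'$ range over the argument sorts of $r_i$. Every unlisted or undefined product is $0$. No unordered pair receives two values.

Next add a twin $\tilde p$ for each $p\in G\setminus\{\star\}$. Put $h(p)=\tilde p$ for these $p$, and $h(\star)=h(0)=0$. Define $\tilde p\cdot\tilde q=h(p\cdot q)$. Finally, add any desired number of further elements, and let all remaining products be $0$. Call the resulting groupoid $\mathbf A$, and take
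$$R=X.$$
Every product involving $\star$ or $0$ equals $0$. Hence $h$ is a homomorphism from the subalgebra $G\cup\{0\}$ into $\mathbf A$. The only distinct elements it identifies are $\star$ and $0$.

**Lemma 4.** *For each sorted term $t$ of sort $W$, the set $\{\bar a\in X:t(\bar a)=\mathsf{in}\}$ is defined in $\mathbf A$ by a negated equation of length $O(m\operatorname{len}(t)+2^m)$.*

*Proof.* Consider the groupoid terms
$$\zeta_0=x_0\cdot x_0,\quad \zeta_i=\zeta_{i-1}\cdot x_0,\quad \lambda_i=\zeta_i\cdot\zeta_i,\quad \eta_0=\zeta_0\cdot\zeta_0,\quad \eta_j=\eta_{j-1}\cdot\eta_{j-1}.$$
When $x_0\in D_0$, the terms $\zeta_i,\lambda_i,\eta_j$ have the values $z_i,l_i,e_j$. The table shows that $\zeta_1\ne0$ only if $x_0\in D_0\cup h(D_0)$. It follows that $\lambda_1\cdot\lambda_1$ is identically $0$.

Translate sorted terms by leaving variables unchanged and putting
$$\widehat{r_i(t_1)}=\lambda_i\cdot\hat t_1,\qquad \widehat{r_i(t_1,t_2)}=(\lambda_i\cdot\hat t_1)\cdot\hat t_2 .$$
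On $X$, the term $\hat t$ agrees with $t$ where $t$ is defined, and is $0$ elsewhere. We claim that the formula $\hat t\cdot\eta_m\ne\lambda_1\cdot\lambda_1$ works. It has the stated length. For $\bar a\in X$, its left side is $\star$ if $t(\bar a)=\mathsf{in}$, and $0$ otherwise.

Suppose that the left side is nonzero at some $\bar a\in A^k$. Then so are all its subterms, including $\zeta_1$. Hence $a_0\in D_0\cup h(D_0)$. Each $x_i$ occurs in a subterm $\lambda_j\cdot x_i$ with $r_j:D_i\to E_i$. If $a_0\in D_0$, this forces $\bar a\in X$. If $a_0\in h(D_0)$, it forces $\bar a\in h(X)$. But on $h(X)$ the left side takes values in $h(\{\star,0\})=\{0\}$. So $\bar a\in X$. ∎

**Lemma 5.** *Let $t$ be a groupoid term such that $S=\{\bar a\in X:t(\bar a)=\star\}$ is nonempty. Then $\operatorname{len}(t)\ge2^m$, and some sorted term of sort $W$ has the value $\mathsf{in}$ throughout $S$.*

*Proof.* Every subterm of $t$ is nonzero throughout $S$. We claim that, on $S$, each subterm is of one of three kinds:

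- (i) it is constant, with a value among the $z_i$, the $l_i$, the $e_j$ and $\star$;
- (ii) it agrees with a sorted term;
- (iii) it has the form $\bar a\mapsto\langle i,t_1(\bar a)\rangle$, with $i$ fixed and $t_1$ a sorted term.

Variables are of kind (ii). For products we use induction and the disjointness of the sorts. The only nonzero possibilities are these.

- Two factors of kind (i) give kind (i).
- Two factors of kind (ii) must lie in $D_0$, and give $z_0$.
- A factor $z_{i-1}$ or $e_m$ times a factor of kind (ii) gives $z_i$ or $\star$, respectively.
- A factor $l_i$ times a factor of kind (ii) gives kind (ii) or (iii).
- Factors of kinds (iii) and (ii) give kind (ii).

This proves the claim. The element $\star$ arises only as $\mathsf{in}\cdot e_m$. So one factor of $t$ agrees on $S$ with a sorted term of value $\mathsf{in}$, and the other has the value $e_m$. For $j\ge1$, the element $e_j$ arises only as $e_{j-1}\cdot e_{j-1}$. Hence this second factor has at least $2^m$ occurrences of variables. ∎

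**Proposition 1.** *There is an integer $\kappa$, depending only on $k$, with the following property. Given $m,s\ge2$, $n\ge\kappa m$ and a machine $M$ with $|M|\le\sqrt m$, one can construct, in time polynomial in $n+\log s$, a commutative groupoid $\mathbf A$ with $n$ elements and a qf-definable relation $\emptyset\ne R\subsetneq A^k$ such that:*

1. *If $M$ accepts, then $\operatorname{at}(\mathbf A,R)=1$.*
2. *If $M$ accepts and has no forks, $s\le m^{1/3}$, and $m$ is large enough in terms of $k$, then $\operatorname{len}(\mathbf A,R)\le\kappa2^m$.*
3. *If $M$ stays within $s$ cells and does not accept, then*
$$\operatorname{at}(\mathbf A,R)\ge\frac{m^k}{2s}\qquad\text{and}\qquad\operatorname{len}(\mathbf A,R)\ge2^m\,\frac{m^k}{2s}.$$

*Proof.* Take the groupoid above, padded to $n$ elements. Every singleton of $X$ has a certificate, so $R$ is qf-definable by Lemma 4. Items (1) and (2) follow from Lemmas 2 and 4.

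For (3), let $\varphi$ define $R$, and let $\bar a\in X$. Since $h(\bar a)\notin R$, some equation in $\varphi$ has different truth values at $\bar a$ and $h(\bar a)$. As $h$ is a homomorphism identifying only $\star$ and $0$, one side of this equation has the value $\star$ at $\bar a$. By Lemmas 3 and 5, a single term has the value $\star$ at fewer than $s$ tuples of $X$. Thus $\varphi$ contains at least $m^k/(2s)$ equations with a side that takes the value $\star$ somewhere on $X$. By Lemma 5, each of them has length at least $2^m$. ∎

## 4 An unconditional lower bound for the number of equations

**Theorem 1.** *For every $k\ge1$ there are constants $\delta>0$ and $c_0$ with the following property. For every deterministic algorithm $\mathcal A$, every sufficiently large $n$, and every integer $c$ with $c_0\le c\le n^k$, there are a commutative groupoid $\mathbf A$ with $n$ elements and a qf-definable relation $\emptyset\ne R\subsetneq A^k$ such that $\mathcal A$, on input $(\mathbf A,R,c)$, does not estimate $\operatorname{at}$ within $n^k/c$ in $n^{\delta c}$ steps.*

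*Proof.* We diagonalize against $\mathcal A$. Let $U$ be the language of words $\pi\#y\#0^t$ such that the deterministic one-tape Turing machine with code $\pi$ accepts the input $\pi\#y$ within $2^t$ steps. This language is decidable in time $2^{O(\ell)}$. By [7], we can fix an alternating machine that accepts $U$ using $O(\ell)$ cells.

Given $n$ and $c$, put
$$m=\Big\lfloor\frac n\kappa\Big\rfloor,\qquad s=\Big\lfloor\frac{c}{4(2\kappa)^k}\Big\rfloor,\qquad t=\lfloor\xi s\rfloor\,\lfloor\log_2n\rfloor,$$
where $\xi>0$ is a small rational constant chosen below. We take $c_0$ large enough that $s\ge2$, so that $s\ge c/(8(2\kappa)^k)$. For large $n$ we have $m\ge n/(2\kappa)$, and hence
$$\frac{m^k}{2s}\ge\frac{2n^k}{c}.\tag{2}$$

Let $y$ encode the pair $(n,c)$ with $O(\log n)$ bits. Let $\pi$ be a word with $|\pi|\le\log_2n$, and put $w=\pi\#y\#0^t$. Consider the machine that writes $\pi\#y\#$ and the binary expansion of $t$ from its states, produces $w$ by counting down, and then runs the alternating machine for $U$. It has size $O(\log n)$ and an alphabet of fixed size $\gamma$. It stays within $O(|w|)=O((1+\xi s)\log n)$ cells.

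Apply Lemma 1(3) with $g=\lfloor\frac13\log_\gamma m\rfloor$. We obtain a machine $M$ of size $O(m^{1/3}\log^2n)$, which is at most $\sqrt m$ for large $n$. It accepts iff $w\in U$. It stays within $b(1+\xi s)$ cells, where $b$ depends only on $k$. Choose $\xi\le1/(2b)$, and $c_0$ large enough that $s\ge2b$. Then $M$ stays within $s$ cells.

Let $(\mathbf A,R)$ be the instance that Proposition 1 assigns to $m,s,n,M$. For large $n$, it is computable from $\pi\#y$ in $n^{a}$ steps, where $a\ge1$ depends only on $k$. By Proposition 1 and (2),
$$w\in U\implies\operatorname{at}(\mathbf A,R)=1,\qquad\quad w\notin U\implies\operatorname{at}(\mathbf A,R)\ge2n^k/c.\tag{3}$$

Let $\mathcal D$ be a one-tape machine that does the following on input $\pi\#y$. It constructs $(\mathbf A,R)$ and runs $\mathcal A$ on $(\mathbf A,R,c)$ for $n^{\lceil\delta c\rceil}$ steps. It accepts if $\mathcal A$ has output a number greater than $n^k/c$, and rejects otherwise.

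The one-tape simulation has quadratic overhead. So for large $n$, the machine $\mathcal D$ halts within $(n^a+n^{\delta c+1})^3$ steps. On the other hand, $2^t\ge n^{\lfloor\xi s\rfloor/2}$, and $s$ is at least a constant multiple of $c$. We can therefore choose a small rational $\delta>0$ and a large $c_0$, both depending only on $k$, so that $\mathcal D$ halts within $2^t$ steps.

Now let $\pi$ be the code of $\mathcal D$, and let $n$ be large. Then $w\in U$ iff $\mathcal D$ accepts $\pi\#y$.

If $\mathcal D$ accepts, then $\operatorname{at}(\mathbf A,R)=1$ by (3), while the output of $\mathcal A$ exceeds $n^k/c$. If $\mathcal D$ rejects, then $\operatorname{at}(\mathbf A,R)\ge2n^k/c$, while $\mathcal A$ has either output no number in time or output one that is at most $n^k/c$. In both cases $\mathcal A$ fails. ∎

**Corollary 1.** *For every $k\ge1$, no deterministic polynomial-time algorithm estimates $\operatorname{at}$ within a factor $o(n^k)$ on commutative groupoids.*

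*Proof.* Suppose that one runs in time $O(n^a)$. Choose a constant $c\ge c_0$ with $\delta c>a$. For large $n$ its factor is at most $n^k/c$ and its running time is at most $n^{\delta c}$, contrary to Theorem 1. ∎

## 5 Approximating the length is PSPACE-hard

The first item below explains why a hypothesis is needed for length: an unconditional superpolynomial lower bound would separate P from PSPACE.

**Theorem 2.** *Fix $k\ge1$.*

1. *For every fixed finite vocabulary, $\operatorname{len}(\mathbf A,R)$ is computable in polynomial space.*
2. *For $0<\varepsilon<k$, estimating $\operatorname{len}$ within $n^{k-\varepsilon}$ on commutative groupoids is PSPACE-hard.*
3. *Suppose that a polynomial-time algorithm estimates $\operatorname{len}$ within a factor $o(n^k)$ on commutative groupoids. Then, for every $\varepsilon>0$, quantified 3-CNF formulas with $v$ variables can be evaluated in time $O(2^{\varepsilon v})$. In particular, the Exponential Time Hypothesis fails.*

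*Proof.* (1) Any $\bar a\in R$ and $\bar b\notin R$ are distinguished by an equation. Replace each side by a shortest term with the same pair of values at $\bar a$ and $\bar b$. No two nested subterms of such a term have the same pair of values, so its depth is less than $n^2$. Combining these equations gives a definition of length $2^{O(n^2)}$.

For a bound $L\le2^{O(n^2)}$, we can guess a formula of length at most $L$ from the leaves up. For each pending subexpression we store only its length and its values on $A^k$. If the longest argument of each symbol is treated first, then $O(\log L)$ subexpressions are pending at any time. So the test $\operatorname{len}(\mathbf A,R)\le L$ is in nondeterministic polynomial space. Savitch's theorem and binary search finish the proof.

For the remaining items, let $\Phi$ be a quantified 3-CNF formula with $v$ variables and no repeated clauses. Depth-first evaluation stores only the current assignment and a constant amount of information per variable. Keeping $\Phi$ in the states, we obtain a machine $M_\Phi$ without forks that accepts iff $\Phi$ is true. For absolute constants $a$ and $\gamma$, it has $\gamma$ symbols, has size $O(v^a)$, and stays within $av$ cells.

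When Proposition 1(2) and (3) apply with $n=\kappa m$, any estimate of $\operatorname{len}$ within a factor smaller than
$$\frac{m^k}{2\kappa s}=\frac{n^k}{2\kappa^{k+1}s}\tag{4}$$
tells whether the machine accepts.

(2) Take $M=M_\Phi$, $s=av$ and $m=v^b$. Choose the constant $b$ so large that $|M|\le\sqrt m$ and $s\le\min(m^{1/3},m^{\varepsilon/2})$ for large $v$. Then (4) exceeds $n^{k-\varepsilon}$ for large $v$. The reduction takes polynomial time.

(3) Fix a constant $s\ge2$, and put $g=\lceil av/s\rceil$ and $m=\gamma^{3g}$. Lemma 1(3) turns $M_\Phi$ into a machine without forks that stays within $s$ cells. Its size is $O(g\gamma^gv^a)$, which is at most $\sqrt m$ for large $v$.

The quantity (4) is now a constant multiple of $n^k$, so the assumed algorithm decides $\Phi$ for large $v$. The total time is $m^{O(1)}=2^{O(1+v/s)}$, where the constant in the exponent does not depend on $s$. As $s$ is arbitrary, the claim follows. ∎

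## 6 Computing small definitions with a batched splitting strategy

We now match these bounds. As in [5], we refine a partition of $A^k$ until each block is *pure*, that is, contained in $R$ or disjoint from it. The difference is that we split a block with a cheapest formula that is correct on a batch of its tuples. Fix $\mu\in\{\operatorname{at},\operatorname{len}\}$.

### 6.1 Breakdown of the algorithm

The subroutine is a shortest-derivation computation of the kind studied by Knuth [11].

**Lemma 6.** *Given an instance $(\mathbf A,R)$ and a nonempty $Z\subseteq A^k$, one can compute in time $n^{O(|Z|)}$ a formula $\mathrm{Best}(Z)$ that minimizes $\mu$ among the formulas $\psi$ with $[\psi]\cap Z=R\cap Z$. In particular, $\mu(\mathrm{Best}(Z))\le\mu(\mathbf A,R)$.*

*Proof.* Each term determines a vector in $A^Z$. For every vector, keep the shortest term found so far, starting from the variables and constants. In each round, apply all operations to the stored terms and retain the improvements. After $j$ rounds, each stored term is at least as short as every term of depth at most $j$ with the same vector.

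A shortest term has no two nested subterms with the same vector, so $n^{|Z|}$ rounds suffice. Terms are stored with shared subterms, and their lengths have $n^{O(|Z|)}$ bits.

By comparing pairs of vectors we find, for each subset of $Z$ that an equation defines within $Z$, a shortest such equation. Now repeat the procedure in the Boolean algebra of subsets of $Z$, starting from these equations and $\top,\bot$, with $\mu$ as the cost. Replacing a formula by a subformula that defines the same subset does not increase $\mu$, so $2^{|Z|}$ rounds suffice.

The last assertion holds because every definition of $R$ is correct on $Z$. ∎

The algorithm has a batch size $b\ge1$ as a parameter, and starts with the call $\mathrm{Split}(A^k)$.

**Algorithm 1.** $\mathrm{Split}(Y)$

1. If $Y\subseteq R$, return $\top$. If $Y\cap R=\emptyset$, return $\bot$.
2. If $|Y|\le2b$, let $Z=Y$. Otherwise let $Z$ consist of $\min(b,|Y\cap R|)$ tuples of $Y\cap R$ and $\min(b,|Y\setminus R|)$ tuples of $Y\setminus R$.
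3. Let $\psi=\mathrm{Best}(Z)$.
4. Return $(\psi\wedge\mathrm{Split}(Y\cap[\psi]))\vee(\neg\psi\wedge\mathrm{Split}(Y\setminus[\psi]))$.

### 6.2 Correctness and approximation ratio

**Lemma 7.** *The call $\mathrm{Split}(Y)$ terminates and returns a formula that agrees with $R$ on $Y$. The number $I(Y)$ of executions of line 3 during this call is at most $\max(1,\,2|Y|/b-1)$.*

*Proof.* If $Y$ is not pure, then $Z$ meets both $R$ and its complement. So $\psi$ splits $Y$ into two nonempty parts $Y_1=Y\cap[\psi]$ and $Y_0=Y\setminus[\psi]$. Termination and correctness follow by induction on $|Y|$.

We prove the bound by the same induction. If $Y$ is pure, then $I(Y)=0$. If $Y$ is not pure and $|Y|\le2b$, then both parts are pure and $I(Y)=1$. Assume now that $|Y|>2b$.

If $Y\cap R$ and $Y\setminus R$ both have at least $b$ elements, then so do $Y_0$ and $Y_1$. Hence
$$I(Y)\le1+(2|Y_0|/b-1)+(2|Y_1|/b-1)=2|Y|/b-1 .$$

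Otherwise suppose that $|Y\cap R|<b$; the other case is symmetric. Then $Z$ contains all of $Y\cap R$ and $b$ tuples outside $R$. So $Y_0$ is pure and has at least $b$ elements. Therefore
$$I(Y)\le1+\max(1,\,2|Y|/b-3)\le2|Y|/b-1 .\qquad∎$$

**Theorem 3.** *Fix a finite algebraic vocabulary, $k\ge1$ and $\mu\in\{\operatorname{at},\operatorname{len}\}$. Given an instance $(\mathbf A,R)$ of $\mathrm{MinQfDef}_\mu$ and an integer $1\le c\le n^k$, one can compute in time $n^{O(c)}$ a formula $\varphi$, as a directed acyclic graph, with*
$$[\varphi]=R\qquad\text{and}\qquad\mu(\varphi)\le\frac{n^k}{c}\,\mu(\mathbf A,R).$$

*Proof.* Let $b=8c$. If $n^k\le2b$, return the optimal formula $\mathrm{Best}(A^k)$. Otherwise return $\varphi=\mathrm{Split}(A^k)$. By Lemma 7, line 3 is executed $I\le2n^k/b$ times. By Lemma 6, each execution takes time $n^{O(c)}$, and so does evaluating $\psi$ on $A^k$.

Each execution contributes two copies of a formula of cost at most $\mu(\mathbf A,R)$, together with four connectives. There are also $I+1$ leaves $\top$ or $\bot$. For $\mu=\operatorname{at}$ this gives $\mu(\varphi)\le2I\mu(\mathbf A,R)$. For $\mu=\operatorname{len}$ we have $\mu(\mathbf A,R)\ge3$, because a definition of $R$ contains an equation. So
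$$\mu(\varphi)\le I\,(2\mu(\mathbf A,R)+6)\le4I\mu(\mathbf A,R).$$
In both cases the ratio is at most $4I\le8n^k/b=n^k/c$. ∎

## 7 Conclusions and future work

For commutative groupoids and targets of fixed arity $k$, Theorems 1 and 3 show that the deterministic time needed to approximate the least number of equations within $n^k/c$ is $n^{\Theta(c)}$, for all $c_0\le c\le n^k$. At one end, polynomial time achieves $\varepsilon n^k$ for every $\varepsilon>0$ and no factor $o(n^k)$. At the other end, exact minimization takes time $2^{\Theta(n^k\log n)}$.

For length, Theorem 3 replaces the exponential loss seen in the introduction by a polynomial one. By Theorem 2, its polynomial-time guarantee is optimal under the Exponential Time Hypothesis. We have not proved a matching lower bound for length over the whole range of $c$.

Other questions remain. Our diagonalization applies to deterministic algorithms, and we do not have an unconditional bound for randomized ones. We have not determined the best ratio when shared subterms are counted only once. Finally, our groupoids are built for the purpose, and much better simplification may be possible for the Boolean algebras and abelian groups tested in [5].

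## References

[1] A. Adachi, S. Iwata and T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM* 31 (1984).

[2] C. Areces, M. Campercholi, D. Penazzi and P. Ventura. The complexity of definability by open first-order formulas. arXiv:1904.04637.

[3] K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.* 143 (1975).

[4] C. Bergman, D. Juedes and G. Slutzki. Computational complexity of term-equivalence. *Internat. J. Algebra Comput.* 9 (1999).

[5] M. Campercholi, M. Tellechea and P. Ventura. Two algorithms to decide quantifier-free definability in finite algebraic structures. arXiv:2303.17017.

[6] M. Campercholi and D. Vaggione. Semantical conditions for the definability of functions and relations. *Algebra Universalis* 76 (2016).

[7] A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *J. ACM* 28 (1981).

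[8] P. Gawrychowski and D. Straszak. Strong inapproximability of the shortest reset word. *MFCS 2015*; arXiv:1408.5248.

[9] M. Gerbush and B. Heeringa. Approximating minimum reset sequences. *CIAA 2010*.

[10] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62 (2001).

[11] D. E. Knuth. A generalization of Dijkstra's algorithm. *Inform. Process. Lett.* 6 (1977).

[12] D. Kozen. Lower bounds for natural proof systems. *FOCS 1977*.

[13] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.* 4 (1970).

[14] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC 1973*.

[15] J. Swernofsky and M. Wehar. On the complexity of intersecting regular, context-free, and tree languages. *ICALP 2015*.
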